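\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[table]{xcolor}
\usepackage[colorlinks=true,linkcolor=red,citecolor=gray]{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{\vspace{-2em}Subsampling for Classification -- Norm-Free and Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial time algorithm that reads $O(\frac d\epsilon\log\frac1\epsilon)$ uniformly sampled points from any labeled dataset or distribution in $d$ dimensions, and returns a predictor whose expected logistic loss is within $\epsilon$ of the best linear classifier. This sample size is optimal up to a constant factor. It does not depend on the norms of the data or the classifier, or on the complexity measure $\mu_y(X)$ that governs coresets for classification. For relative error $1+\epsilon$ we need $\tilde O(d\cdot\mu_y(X)/\epsilon)$ labels, while coresets require $1/\epsilon^2$. The predictor is a mixture of logistic models, and its analysis rests on a leave-one-out inequality for volumes of polytopes. We also show that a single predictor, trained without knowing the loss, can attain this bound while competing with all linear classifiers under every convex hinge-like loss.
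\end{abstract}

\section{Introduction}

How many labeled points must we look at to fit a linear classifier? Let $X\in\R^{n\times d}$ have rows $x_i$, let $y\in\{-1,1\}^n$, and let $L_f(\beta)=\sum_{i=1}^n f(-y_i\ip{x_i}{\beta})$. The main examples are the logistic loss $f(z)=\ln(1+e^z)$ and the hinge loss $f(z)=\max(0,1+z)$.

One answer comes from \emph{coresets}: weighted subsets that preserve $L_f(\beta)$ up to a $(1\pm\epsilon)$ factor for every $\beta$. Their size is controlled by the following quantity.

\begin{definition}[Complexity Measure \cite{MSSW18}]\label{def:mu}
$\mu_y(X)$ is the smallest $\mu\ge1$ such that, for every $\beta$, the vector $z$ with entries $z_i=-y_i\ip{x_i}{\beta}$ satisfies $\norm{z^-}_1\le\mu\cdot\norm{z^+}_1$. Here $z^+$ and $z^-$ are its positive and negative parts.
\end{definition}

Mai, Musco, and Rao \cite{MMR21} show that $\tilde O(d\cdot\mu_y(X)^2/\epsilon^2)$ points, sampled by $\ell_1$ Lewis weights, form a coreset. Their result has three attractive features. The size is linear in $d$, the sample is chosen without seeing the labels, and one sample serves all hinge-like losses. For the logistic loss the size has since been reduced to $\tilde O(d\cdot\mu_y(X)/\epsilon^2)$ \cite{MO24}. Neither the factor $\mu_y(X)$ nor the factor $1/\epsilon^2$ can be avoided by a coreset \cite{WY23,DDK24}. This is a real limitation, since $\mu_y(X)$ is infinite as soon as one binary feature occurs with only one label.

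However, a coreset is a means to an end. We usually want a \emph{predictor} that does as well as the best $\beta$. We thus ask for a predictor, computed efficiently from $m\ll n$ points, with
\begin{align}\label{eq:goal}
\E[\text{average loss on the full dataset}]\le\frac1n\inf_{\beta\in\R^d}L_f(\beta)+\epsilon .
\end{align}
Such a predictor must be \emph{improper}: it cannot itself be linear. To see this, take $d=1$, with half of the points at $1$ and half at $n^2$. Label them all $+1$, except possibly for one point in the second half. For large $n$, no $\beta$ is within $n/10$ of the optimal logistic loss in both cases. Telling the cases apart takes $\Omega(n)$ labels.

\subsection{Our Results}

Our main result, Theorem \ref{thm:log}, achieves \eqref{eq:goal} for the logistic loss in polynomial time with
$$m=O\left(\frac d\epsilon\log\frac1\epsilon\right)$$
uniform samples. It applies to any dataset, and more generally to any distribution. The labels need not follow a logistic model, and the infimum need not be attained. In Appendix \ref{sec:lower} we give a matching lower bound for all algorithms, efficient or not. So for $d\ge3$, the minimax excess risk of unconstrained logistic regression is $\Theta(\frac dm\log\frac md)$, and it can be attained in polynomial time. To our knowledge, each earlier algorithm with a $1/\epsilon$ dependence either takes time exponential in $d$, or has a sample size that grows with the norm of $\beta$ or with properties of the distribution. See Table \ref{tab:comp}.

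In Theorem \ref{thm:all} we recover the third feature of \cite{MMR21}. One predictor attains the bound above and, after a transformation that does not depend on the data, competes with all linear classifiers under any convex, nondecreasing $f\ge0$. For the hinge loss it needs $\tilde O(d/\epsilon^2)$ samples. Relative error bounds follow in Corollary \ref{cor:rel}.

\begin{table}[h]
\small
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
\textbf{Samples}&\textbf{Error}&\textbf{Assumptions}&\textbf{Output}&\textbf{Time}&\textbf{Ref.}\\\hline
\rowcolor{lightgray}
$O(\frac d\epsilon\log\frac1\epsilon)$&additive&none&improper&polynomial&Thm.~\ref{thm:log}\\\hline
\rowcolor{lightgray}
$\tilde O(d\mu/\epsilon)$&relative&$\mu_y(X)\le\mu$&improper&polynomial&Cor.~\ref{cor:rel}\\\hline
$\tilde O(d\mu^2/\epsilon^2)$&relative&$\mu_y(X)\le\mu$&coreset&polynomial&\cite{MMR21}\\\hline
$\tilde O(d\mu/\epsilon^2)$&relative&$\mu_y(X)\le\mu$&coreset&polynomial&\cite{MO24}\\\hline
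$O((d+\rho^2)/\epsilon)$&additive&$\norm{x}_2\norm{\beta}_2\le\rho$&improper&polynomial&\cite{MG22}\\\hline
$O(\frac d\epsilon\log\frac\rho\epsilon)$&additive&$\norm{x}_2\norm{\beta}_2\le\rho$&improper&polynomial&\cite{FKLMS18}\\\hline
$\tilde O(d/\epsilon)$&additive&none&improper&exp.\ in $d$&\cite{QRZ24}
\end{tabular}
\end{center}
\vspace{-1em}
\caption{Sample sizes for the logistic loss. $\tilde O(\cdot)$ hides logarithmic factors.}\label{tab:comp}
\end{table}

Our guarantees hold in expectation over the sample, and we do not prove high probability versions. Unlike a coreset, our output does not estimate $L_f(\beta)$ for a given $\beta$. The running time is a large polynomial, which we have not optimized.

\smallskip

\noindent\textbf{Theoretical Approach.} Bayesian prediction has excess logistic loss $\frac1m\ln\frac1\alpha$, where $\alpha$ is the prior mass of the nearly optimal $\beta$. For any fixed prior, $\alpha$ can be arbitrarily small. We instead use a prior supported on a polytope with one facet for each labeled point, which forbids a huge loss on that point. Then $\alpha\ge(d/m)^{O(d)}$, however large or thin the polytope is.

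The difficulty is that this prior also needs the facet of the test point, whose label is unknown. We show in Theorem \ref{thm:loo} that this facet rarely matters. For any polytope in $\R^D$ and any log-concave measure, the fractions of mass cut off by the individual facets sum to at most $2D$. So leaving out a random facet changes the posterior by $O(d/m)$ on average.

For general convex losses we use a different argument. We split the sample into pieces that are either pure or, after reweighting the two classes, have complexity measure exactly $1$. On such a piece, no linear classifier beats a constant. The pieces come from binary search trees with linear tests, which generalize from $\tilde O(d/\epsilon^2)$ points even though they have far more parameters.

\subsection{Related Work}

Proper learners cannot achieve a $1/m$ rate for logistic regression until $m$ is exponential in the norm bound \cite{HKL14}. Bayesian mixtures avoid this barrier \cite{KN04}, and Foster et al.\ \cite{FKLMS18} obtain a logarithmic dependence on the norm. See \cite{DCZ26} for a recent treatment, and \cite{MG22} for a faster method with polynomial dependence on the norm. For data with $b$-bit entries, the logarithm of the norm can be of order $db$, so the mixture bounds give $\tilde O(d^2b/\epsilon)$ samples. Clipping the predictions of the empirical minimizer removes the norm, but its standard analysis gives $\tilde O(d/\epsilon^2)$.

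Closest to our work is that of Qian, Rakhlin, and Zhivotovskiy \cite{QRZ24}. They remove the norm using priors built from the unlabeled points. In general, their algorithm aggregates a number of experts exponential in $d$. Priors that depend symmetrically on training and test data also appear in \cite{Cat07}. Our prior depends on the labels and is a single log-concave distribution. To bound its mass we use the shrinking argument of Blum and Kalai \cite{BK99}, as in \cite{FKLMS18}.

\smallskip

\noindent\textbf{One Predictor for Many Losses.} Such predictors were introduced as \emph{omnipredictors} by Gopalan et al.\ \cite{GKRSW22}, who derive them from multicalibration via Jensen's inequality. We follow that outline. The constructions we know of assume bounded linear predictors \cite{HTY25,LSS25}, or work with a finite class or an optimization oracle \cite{OKK25,LLR26}. Section \ref{sec:hinge} also borrows binary search from calibration algorithms \cite{ABH11}, the use of the ellipsoid method from \cite{PR08}, the decomposition of proper losses from \cite{Sch89}, and defensive forecasting from \cite{CV09}.

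\section{Preliminaries}

\noindent\textbf{Notation.} Examples $(x,y)$ are drawn independently from an arbitrary distribution $\D$. For a dataset, $\D$ is uniform on its rows. We let $\opt_f=\inf_{\beta\in\R^d}\E_\D f(-y\ip{x}{\beta})$, and write $\opt_{\log}$ for the logistic loss.

A \emph{forecaster} $P$ is a possibly randomized map from $x$ to a probability that $y=1$. Its log loss is given by $\ell(1,p)=\ln\frac1p$ and $\ell(-1,p)=\ln\frac1{1-p}$. With $\sigma(z)=1/(1+e^{-z})$, the forecaster $\sigma(\ip{x}{\beta})$ has log loss equal to the logistic loss of $\beta$. Expectations are over the sample, the algorithm, and a fresh example $(x,y)$.

So that running times make sense, we take the entries of $x$ to be integers of magnitude at most $2^b$. \emph{No statistical bound depends on $b$.}

\smallskip

\noindent\textbf{Basic Results.} A density is log-concave if it equals $e^{-U}$ for a convex $U$, which may take the value $\infty$. We use the following standard facts \cite{Pre73,LV07}. Such a density is bounded. Its restrictions to convex sets and its marginals are log-concave. In one dimension, a log-concave density $\varphi$ is continuous in the interior of its support, and its hazard rate $\varphi(t)/\int_t^\infty\varphi$ is nondecreasing.

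\begin{theorem}[Sampling from Convex Bodies \cite{DFK91}]\label{thm:dfk}
Consider a convex body in $\R^D$, given by a weak membership oracle, that contains a known ball of radius $2^{-s}$ and lies within distance $2^s$ of the origin. One can sample within total variation distance $\xi$ of its uniform distribution in $\poly(D,s,1/\xi)$ time.
\end{theorem}

\begin{theorem}[Relative Deviations, c.f.\ \cite{AS93}]\label{thm:vc}
Consider a family of events that induces at most $S$ patterns on any $2m$ points. Let $\hat\D$ be the empirical distribution of $m$ samples from $\D$. With probability at least $1-1/m$, for every event $A$ in the family and every $\epsilon\in(0,1]$,
$$\D(A)\le(1+\epsilon)\hat\D(A)+O\left(\frac{\log(Sm)}{\epsilon m}\right).$$
\end{theorem}

\section{Warm Up: Separable Data}

We begin with the geometric inequality behind our main result. By itself, it handles separable data, where $\mu_y(X)=\infty$.

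\begin{theorem}[Leave-One-Out Volumes]\label{thm:loo}
Let $\pi$ be a distribution on $\R^D$ with a log-concave density. Let $H_1,\ldots,H_N$ be closed halfspaces whose intersection has positive mass, and let $q_i=\pi\big(H_i\mid\bigcap_{j\ne i}H_j\big)$. Then
$$\sum_{i=1}^N(1-q_i)\le2D.$$
\end{theorem}

\begin{corollary}[Separable Data]\label{cor:sep}
Suppose that some $\beta^*$ has $y\ip{x}{\beta^*}>0$ almost surely. Draw $\beta$ from a standard Gaussian, conditioned on classifying $m$ samples correctly. Its expected classification error is at most $2d/(m+1)$.
\end{corollary}

Haussler, Kearns, and Schapire \cite{HKS94} prove a bound of this order for any VC class, when the target is itself drawn from the prior. Here the target is arbitrary.

\begin{proof}[Proof of Corollary \ref{cor:sep}]
Take $m+1$ samples, the last being the test point, and let $H_i=\{\beta:y_i\ip{x_i}{\beta}\ge0\}$. Their intersection contains a neighborhood of $\beta^*$. The expected error is $\E[1-q_{m+1}]$. All the $q_i$ have the same distribution, so the bound follows from Theorem \ref{thm:loo}.
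\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loo}]
Let $K=\bigcap_iH_i$ and $K_{-i}=\bigcap_{j\ne i}H_j$. Let $\pi_K$ be $\pi$ conditioned on $K$, and translate so that its mean is $0$. Then $H_i=\{\theta:\ip{a_i}{\theta}\le c_i\}$ with $c_i>0$. We bound the growth of $\pi((1+\eta)K)$ as $\eta\downarrow0$ in two ways.

\smallskip

\noindent\textbf{Upper Bound.} Let $e^{-U}$ be the density of $\pi$. The origin is interior to its support, and convexity gives $U((1+\eta)\theta)\ge U(\theta)+\eta(U(\theta)-U(0))$. So by a change of variables,
$$\frac{\pi((1+\eta)K)}{\pi(K)}\le(1+\eta)^D\cdot\E_{\theta\sim\pi_K}e^{-\eta(U(\theta)-U(0))}.$$
Since $U$ is bounded below, monotone convergence shows that the right derivative of this bound at $\eta=0$ is $D-\E_{\pi_K}[U(\theta)-U(0)]$. By Jensen's inequality, $\E_{\pi_K}U(\theta)\ge U(0)$. Thus
\begin{align}\label{eq:upper}
\pi((1+\eta)K\setminus K)\le(D+o(1))\cdot\eta\cdot\pi(K).
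\end{align}

\noindent\textbf{Lower Bound.} Let $S_i=K_{-i}\cap\{c_i<\ip{a_i}{\theta}\le(1+\eta)c_i\}$. These sets lie in $(1+\eta)K\setminus K$. They are disjoint, since a point of $S_i$ violates only $H_i$.

Fix $i$ with $q_i<1$. Let $\varphi$ be the density of $\ip{a_i}{\theta}$ under $\pi$ conditioned on $K_{-i}$. It is log-concave, and $c_i$ is interior to its support. So
\begin{align}\label{eq:strip}
\pi(S_i)=(1+o(1))\cdot\eta\cdot\frac{c_i\varphi(c_i)}{q_i}\cdot\pi(K).
\end{align}
Since the hazard rate is nondecreasing, $\varphi(t)\le\varphi(c_i)/(1-q_i)$ for all $t\le c_i$. Hence under $\pi_K$, the nonnegative variable $c_i-\ip{a_i}{\theta}$ has density at most $M=\varphi(c_i)/(q_i(1-q_i))$. Any such variable has mean at least $1/(2M)$. Its mean is $c_i$, and so
\begin{align}\label{eq:oneD}
\frac{c_i\varphi(c_i)}{q_i}\ge\frac{1-q_i}{2}.
\end{align}
Summing \eqref{eq:strip} over $i$, applying \eqref{eq:oneD}, and comparing with \eqref{eq:upper} gives the theorem.
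\end{proof}

\section{The Logistic Loss}

We now allow arbitrary labels.

\begin{theorem}[Logistic Loss -- Optimal Additive Error]\label{thm:log}
For any $m\ge4d$, there is an algorithm that draws $2m-1$ samples, runs in $\poly(m,b)$ time, and outputs a mixture $P$ of $\poly(m)$ logistic models such that, for every $\D$,
$$\E\,\ell(y,P(x))\le\opt_{\log}+20\cdot\frac dm\ln\frac md.$$
\end{theorem}

\noindent\textbf{The Algorithm.} Let $N=2m$, $\gamma=d/m\le1/4$, and $R=2N^2\,d!\,2^{bd}$. Consider $N$ examples, and write $a_i=-y_ix_i$ and $\ell_i(\beta)=\ln(1+e^{\ip{a_i}{\beta}})$. Assign the examples to groups $g_1,\ldots,g_N\in[d]$, by randomly permuting a fixed sequence in which each group appears at most $\lceil N/d\rceil$ times. Each group has a slack variable. We work with $\theta=(\beta,s)$ in $Q=[-R,R]^d\times[0,\infty)^d$, and define
$$H_i=\{\theta:\ip{a_i}{\beta}\le s_{g_i}\},\qquad K=Q\cap\bigcap_{i}H_i,\qquad K_{-t}=Q\cap\bigcap_{i\ne t}H_i,$$
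$$U_t(\theta)=\gamma\norm{s}_1+\sum_{i\le t}\ell_i(\beta).$$
The algorithm is as follows.
\begin{enumerate}
\item Pick $t\in[m]$ uniformly. Index the $N-1$ samples by $[N]\setminus\{t\}$.
\item Let $\nu_t$ be the distribution on $K_{-t}$ with density proportional to $e^{-U_{t-1}}$.
\item Output $P_t(x)=\gamma+(1-2\gamma)\cdot\E_{(\beta,s)\sim\nu_t}\sigma(\ip{x}{\beta})$, estimating the expectation by sampling.
\end{enumerate}
So the first $t-1$ samples enter through their likelihood, and every sample contributes one facet. Position $t$ is reserved for the test point. The clipping in Step 3 just mixes in the model $\beta=0$.

We first check that the box $[-R,R]^d$ costs nothing. This lemma is the only place where the risk bound uses integrality. For real features, the rest of the proof shows that $P_t$ competes with all $\beta\in[-R,R]^d$ for any chosen $R$, with an error independent of $R$.

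\begin{lemma}\label{lem:box}
Let $J(\beta)=\sum_{i\le m}\ell_i(\beta)+\gamma\sum_{i\le N}\ell_i(\beta)$. For every $\beta\in\R^d$ there is a $\beta'\in[-R,R]^d$ with $J(\beta')\le J(\beta)+1$.
\end{lemma}
\begin{proof}
If $J(\beta)\ge J(0)$, take $\beta'=0$. Otherwise, $\ip{a_i}{\beta}\le\ell_i(\beta)\le J(0)/\gamma\le2N^2$ for all $i$. Let $u_i=\max(-N,\ip{a_i}{\beta})$. The system $\ip{a_i}{\beta'}\le u_i$ is feasible, has an integer matrix, and has $|u_i|\le2N^2$. By Cramer's rule, it has a solution with $\norm{\beta'}_\infty\le R$. This solution has $\ell_i(\beta')\le\ell_i(\beta)+e^{-N}$ for all $i$, and so $J(\beta')\le J(\beta)+2Ne^{-N}\le J(\beta)+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Fix any $\beta^*\in\R^d$ whose expected loss $L^*$ is at most $\ln2$. Such vectors include $0$, so it suffices to compete with them. We first assume that Step 3 is computed exactly.

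Draw all $N$ examples from $\D$. Since $P_t$ does not depend on $(x_t,y_t)$, the expected loss of the algorithm is $\frac1m\sum_{t=1}^m\E\,\ell(y_t,P_t(x_t))$. Let
$$Z_t=\int_Ke^{-U_t}\qquad\text{and}\qquad q_t=\nu_t(H_t)=\frac{Z_{t-1}}{\int_{K_{-t}}e^{-U_{t-1}}}.$$
These integrals are positive and finite. Before clipping, the probability assigned to $y_t$ is
$$\frac{\int_{K_{-t}}e^{-U_{t}}}{\int_{K_{-t}}e^{-U_{t-1}}}\ge q_t\cdot\frac{Z_t}{Z_{t-1}}.$$
Clipping increases the loss by at most $-\ln(1-2\gamma)\le3\gamma$, and caps it at $\ln\frac1\gamma$. Since $Z_t\le Z_{t-1}$,
\begin{align}\label{eq:split}
\ell(y_t,P_t(x_t))\le\ln\frac{Z_{t-1}}{Z_t}+3\gamma+\min\left(\ln\frac1{q_t},\ln\frac1\gamma\right).
\end{align}
The first term is the loss of an ideal predictor that knows all $N$ facets. The last is the cost of not knowing $H_t$. We bound them in turn.

\smallskip

\noindent\textbf{The Ideal Predictor.} Let $\beta'$ be given by Lemma \ref{lem:box} applied to $\beta^*$. Let $s'_g=\max(0,\max_{i:g_i=g}\ip{a_i}{\beta'})$ and $\theta'=(\beta',s')$. Then $\theta'\in K$ and $\norm{s'}_1\le\sum_{i\le N}\ell_i(\beta')$. Thus
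$$U_m(\theta')\le J(\beta')\le J(\beta^*)+1.$$
For any $\theta\in K$ we have $\ell_i(\beta)\le1+s_{g_i}$. Each group has at most $2/\gamma+1$ members, so $U_m(\theta)\le m+\frac3\gamma\norm{s}_1$. Setting $\kappa=\gamma^2/3$, this gives $\kappa U_m(\theta)\le d+U_0(\theta)$.

The map $\theta\mapsto(1-\kappa)\theta'+\kappa\theta$ sends $K$ into itself and scales volume by $\kappa^{2d}$. Since $U_m$ is convex and nonnegative,
$$Z_m\ge\kappa^{2d}\int_Ke^{-U_m(\theta')-\kappa U_m(\theta)}\,d\theta\ge\kappa^{2d}\cdot e^{-J(\beta^*)-1-d}\cdot Z_0.$$
Hence $\ln(Z_0/Z_m)\le J(\beta^*)+4d\ln\frac1\gamma+5d$. Finally, $\E J(\beta^*)=(m+2d)L^*\le mL^*+2d$. So
\begin{align}\label{eq:ideal}
\frac1m\sum_{t=1}^m\E\ln\frac{Z_{t-1}}{Z_t}\le L^*+4\gamma\ln\frac1\gamma+7\gamma.
\end{align}

\noindent\textbf{The Missing Facet.} Fix $t\le m$. Let $\pi$ be the log-concave distribution on $Q$ with density proportional to $e^{-U_{t-1}}$. Let $q_{t,i}=\pi(H_i\mid\bigcap_{j\ne i}H_j)$, so that $q_t=q_{t,t}$. By Theorem \ref{thm:loo} with $D=2d$,
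$$\sum_{i=t}^N(1-q_{t,i})\le4d.$$
The triples $(x_i,y_i,g_i)$ are exchangeable, and $\pi$ depends only on the first $t-1$ of them. So the terms of this sum have the same distribution. There are more than $m$ terms, and thus $\E[1-q_t]\le4\gamma$.

If $q\ge1/2$ then $\ln\frac1q\le2(1-q)$, and otherwise $1\le2(1-q)$. Since $\ln\frac1\gamma\ge1$, we obtain
\begin{align}\label{eq:missing}
\E\min\left(\ln\frac1{q_t},\ln\frac1\gamma\right)\le2\ln\frac1\gamma\cdot\E[1-q_t]\le8\gamma\ln\frac1\gamma.
\end{align}
By \eqref{eq:split}, \eqref{eq:ideal}, and \eqref{eq:missing}, the exact algorithm has expected loss at most $L^*+12\gamma\ln\frac1\gamma+10\gamma$.

\smallskip

\noindent\textbf{Running Time.} We reduce sampling from $\nu_t$ to Theorem \ref{thm:dfk}. Write $U=U_{t-1}\ge0$. We have $0\in K_{-t}$ and $U(0)\le m$. Shrinking by a factor $1/2$ towards $0$ gives
$$\int_{K_{-t}}e^{-U}\ge4^{-d}e^{-m/2}\int_{K_{-t}}e^{-U/2}.$$
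So $\E_{\nu_t}e^{U/2}\le e^m$, and by Markov's inequality $\nu_t(U>4m)\le e^{-m}$. For $k=80m^4$, consider the convex body
$$\{(\theta,u)\in K_{-t}\times\R^k:\norm{u}_\infty\le1-U(\theta)/k\}.$$
It contains a ball of radius $2^{-\poly(m,b)}$ around $(\beta,s,u)=(0,\mathbf1,0)$, and lies within distance $2^{\poly(m,b)}$ of the origin. Under its uniform distribution, $\theta$ has density proportional to $\max(0,1-U/k)^k$. This function is at most $e^{-U}$ everywhere, and at least $(1-16m^2/k)e^{-U}$ where $U\le4m$. Thus, by Theorem \ref{thm:dfk} with $\xi=1/(5m^2)$, we can sample within total variation distance $e^{-m}+2/(5m^2)\le3/(4m^2)$ of $\nu_t$ in polynomial time.

Averaging $4m^4$ such samples estimates $P_t(x)$, for each $x$, with expected error at most $1/m^2\le\gamma^2$. The log loss is $(1/\gamma)$-Lipschitz on $[\gamma,1-\gamma]$, so the expected loss grows by at most $\gamma$. This completes the theorem, since $12\gamma\ln\frac1\gamma+11\gamma\le20\gamma\ln\frac1\gamma$.
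\end{proof}

\section{Extension to All Convex Hinge-Like Losses}\label{sec:hinge}

We next handle every convex, nondecreasing $f:\R\to[0,\infty)$ with one forecaster. This class contains all convex `nice hinge functions' of \cite{MMR21}, along with non-Lipschitz losses such as the squared hinge. A forecast is converted to a score in the following way, which does not involve the data.

\begin{definition}[Score Function]\label{def:score}
Fix $f$, $m$, and a range $B\ge0$. For $p\in[0,1]$, let
$$F(p)=\min_{|z|\le B}\ pf(-z)+(1-p)f(z).$$
For $r=0,\ldots,m$, let $z_r$ attain $F(r/m)$. Let $z_{f,B}(p)$ be the piecewise linear function with $z_{f,B}(r/m)=z_r$.
\end{definition}

\begin{theorem}[One Predictor for All Losses]\label{thm:all}
For any $m\ge4d$, there is an algorithm that draws at most $4m$ samples and outputs a randomized forecaster $P$. Training and evaluation take $\poly(m,b)$ time. For every $\D$,
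\begin{align}\label{eq:allLog}
\E\,\ell(y,P(x))\le\opt_{\log}+O\left(\frac dm\log\frac md\right).
\end{align}
Further, for every convex nondecreasing $f\ge0$, every $B\ge0$, and every $\epsilon\in(0,1]$,
\begin{align}\label{eq:allF}
\E f\big(-y\cdot z_{f,B}(P(x))\big)\le(1+\epsilon)\big(\opt_f+f(-B)\big)+O\left(f(B)\cdot\frac{d\log^2m}{\epsilon m}\right).
\end{align}
\end{theorem}

For the hinge and squared hinge losses we take $B=1$, so that $f(-B)=0$. Optimizing $\epsilon$ then gives additive error $\tilde O(\sqrt{d/m})$.

We first build a forecaster satisfying \eqref{eq:allF}, and then merge it with the one from Theorem \ref{thm:log}. Throughout, let $\phi(y,p)$ be piecewise linear in $p$, with $\phi(y,r/m)=f(-yz_r)$. By convexity, $f(-y\cdot z_{f,B}(p))\le\phi(y,p)$, so it suffices to bound $\phi$. Note that $\phi$ takes values in $[0,f(B)]$ and is $mf(B)$-Lipschitz in $p$.

We also use $2m$ \emph{elementary losses}, which do not depend on $f$. For $r\in[m]$, let $\rho_r(p)=\min(1,\max(0,mp-r+1))$. For $\tau\in\{\frac{r-1}m,\frac rm\}$, define
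$$V_{r,\tau}(1,p)=(1-\tau)(1-\rho_r(p)),\qquad V_{r,\tau}(-1,p)=\tau\rho_r(p).$$
We write $y\sim p$ for a label that equals $1$ with probability $p$.

\begin{lemma}\label{lem:phi}
For all $p,p'\in[0,1]$:
\begin{enumerate}
\item[(1)] $\E_{y\sim p}\phi(y,p)\le F(p)+2f(B)/m$.
\item[(2)] $\phi=f(-B)+\sum_Vc_VV$, summing over elementary losses, where $c_V\ge0$ and $\sum_Vc_V\le2f(B)$. In particular, $\phi(1,\cdot)$ is nonincreasing and $\phi(-1,\cdot)$ is nondecreasing.
\item[(3)] $\E_{y\sim p}[V(y,p)-V(y,p')]\le1/m$ for every elementary loss $V$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), the functions $p\mapsto pf(-z_r)+(1-p)f(z_r)$ and $F$ are both $f(B)$-Lipschitz, and they agree at $r/m$. We average over the two grid points adjacent to $p$.

For (2), let $\alpha=f(-z_{r-1})-f(-z_r)$ and $\alpha'=f(z_r)-f(z_{r-1})$. The optimality of $z_{r-1}$ and $z_r$ gives
$$\tfrac{r-1}m(\alpha+\alpha')\le\alpha'\le\tfrac rm(\alpha+\alpha').$$
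So $(\alpha,\alpha')$ is a nonnegative combination of the two vectors $(1-\tau,\tau)$, with coefficients summing to $\alpha+\alpha'$. We use these as the coefficients of the two losses $V_{r,\tau}$. The two sides of (2) then have equal increments in $p$. They agree at $(y,p)=(1,1)$ and $(-1,0)$, where both equal $f(-B)$. The sum of all coefficients telescopes to at most $2f(B)$.

For (3), the expectation equals $(\rho_r(p)-\rho_r(p'))(\tau-p)$. This is nonpositive unless $p\in(\frac{r-1}m,\frac rm)$, in which case $|\tau-p|\le1/m$.
\end{proof}

\begin{lemma}[Balanced Trees]\label{lem:tree}
From $m$ samples, in $\poly(m,b)$ time, one can compute a randomized forecaster $P'$ such that for all $f$, $B$, and $\epsilon$ as in Theorem \ref{thm:all},
$$\E\phi(y,P'(x))\le(1+\epsilon)\big(\opt_f+f(-B)\big)+O\left(f(B)\cdot\frac{d\log^2m}{\epsilon m}\right).$$
\end{lemma}
\begin{proof}
Let $\bar x=(x,1)$, and let $T=2^h-1$ for the least $h$ with $T\ge m^2$. Consider the complete binary search tree with internal nodes $1,\ldots,T$ and leaves $0,\ldots,T$, where leaf $j$ lies between nodes $j$ and $j+1$. Given $W=(w_1,\ldots,w_T)\in(\R^{d+1})^T$, we route $x$ by going right at node $k$ if and only if $\ip{w_k}{\bar x}\ge0$. The resulting leaf $j=j_W(x)$ satisfies
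\begin{align}\label{eq:leaf}
\ip{w_j}{\bar x}\ge0\ \text{ if }j\ge1,\qquad\ip{w_{j+1}}{\bar x}<0\ \text{ if }j<T.
\end{align}
Our forecaster is $P'(x)=j_W(x)/T$, for a random $W$ whose distribution we now construct.

\smallskip

\noindent\textbf{Balancing the Sample.} For $k=0,\ldots,T+1$, let $v_k=k/(T+1)$. Let \emph{piece $k$} consist of the positive samples at leaf $k-1$, denoted $I_k^+$, and the negative samples at leaf $k$, denoted $I_k^-$. The pieces partition the sample. For $k\in[T]$, define
$$\Phi_k(W)=(1-v_k)\sum_{i\in I_k^+}\bar x_i-v_k\sum_{i\in I_k^-}\bar x_i,$$
and let $\Phi(W)=(\Phi_1(W),\ldots,\Phi_T(W))$. By \eqref{eq:leaf}, $\ip{W}{\Phi(W)}\le0$ for every $W$.

The map $\Phi$ takes finitely many values, each with $\poly(m,b)$ bits. Consider the polyhedron
$$\{W:\ip{W}{\Phi(W')}\ge1\text{ for all }W'\}.$$
It is empty, and $W\mapsto\Phi(W)$ is a separation oracle for it. The ellipsoid method \cite[Chapter 6]{GLS88} thus finds, in polynomial time, a list of trees whose inequalities are already infeasible. By Farkas' lemma, there is a distribution on this list with
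\begin{align}\label{eq:balance}
\E_W\Phi_k(W)=0\quad\text{for all }k\in[T].
\end{align}
We compute it by linear programming.

\smallskip

\noindent\textbf{Loss on the Sample.} Give sample $i$ weight $\Pr_W[i\text{ is in piece }k]$ in piece $k$, and let $M_k$ be the total weight of the piece. Fix $k\in[T]$ with $M_k>0$. The last coordinate of \eqref{eq:balance} says that the positive samples have weight $v_kM_k$. The other coordinates then say that the two classes have the same weighted mean, which we call $\tilde x$.

Fix any $\beta$ and let $z=\ip{\tilde x}{\beta}$. By Jensen's inequality, the weighted loss of $\beta$ on the piece is at least $M_k(v_kf(-z)+(1-v_k)f(z))$. Clipping $z$ to $[-B,B]$ increases each of $f(z)$ and $f(-z)$ by at most $f(-B)$. So this loss is at least $M_k(F(v_k)-f(-B))$. The same bound holds for the pure pieces $k\in\{0,T+1\}$, where $F(v_k)=f(-B)$.

On the other hand, every sample in piece $k$ receives a forecast within $1/T\le1/m^2$ of $v_k$. By Lemma \ref{lem:phi}(1) and the Lipschitz bound on $\phi$, our weighted loss on the piece is at most $M_k(F(v_k)+3f(B)/m)$. Summing over the pieces, for all $\beta$,
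\begin{align}\label{eq:emp}
\frac1m\sum_{i=1}^m\E_W\phi(y_i,j_W(x_i)/T)\le\frac1m\sum_{i=1}^mf(-y_i\ip{x_i}{\beta})+f(-B)+\frac{3f(B)}m.
\end{align}

\noindent\textbf{Generalization.} By Lemma \ref{lem:phi}(2), each level set $\{(x,y):\phi(y,j_W(x)/T)>u\}$ has the form
$$\{y=1,\ j_W(x)\le j\}\cup\{y=-1,\ j_W(x)\ge j'\}.$$
Whether $j_W(x)\le j$ is determined by the $h$ tests on the path to leaf $j$. So although $W$ has $T(d+1)$ parameters, each such event involves at most $2h$ halfspaces. By Sauer's lemma, these events induce at most $S=(T+2)^2(2m+1)^{2h(d+1)}$ patterns on $2m$ points, and $\log S=O(d\log^2m)$.

We apply Theorem \ref{thm:vc}, integrate over $u\in[0,f(B)]$, and average over $W$. With probability at least $1-1/m$, the loss of $P'$ under $\D$ is at most $(1+\epsilon)$ times the left side of \eqref{eq:emp}, plus $O(f(B)d\log^2m/(\epsilon m))$. Otherwise it is at most $f(B)$. Taking expectations in \eqref{eq:emp} for a fixed $\beta$, and then the infimum over $\beta$, gives the lemma.
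\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $P'$ be given by Lemma \ref{lem:tree} and $P''$ by Theorem \ref{thm:log}. We process $m$ fresh samples in order. On seeing $x$ we compute $p'=P'(x)$ and $p''=P''(x)$, choose a forecast $p$, and then see $y$.

To choose $p$ we track a set of bettors, each starting with capital $1$. In each round, the first bettor multiplies its capital by $e^{\ell(y,p)-\ell(y,p'')}$. There is also a bettor for each elementary loss $V$ and each power of two $\lambda\in[\frac1{16m},\frac18]$. It multiplies its capital by $1+\lambda\Delta_V$, where
$$\Delta_V=V(y,p)-V(y,p')-1/m\in[-2,1].$$
All these factors are positive. For $y\sim p$, the first has mean $1$, and by Lemma \ref{lem:phi}(3) the others have mean at most $1$.

Let $C(y,p)$ be the total capital after the round. The difference $C(1,p)-C(-1,p)$ is continuous on $(0,1)$. Because of the first bettor, it tends to $\infty$ as $p\to0$ and to $-\infty$ as $p\to1$. By bisection, we find $p$ with $|C(1,p)-C(-1,p)|\le1$. This takes $\poly(m)$ steps, since $p''\in[\gamma,1-\gamma]$ and so the first bettor always has capital at least $\gamma^m$. For this $p$, the total capital grows by at most $1$, whichever label appears. So every bettor ends with capital $\poly(m)$.

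The first bettor thus gives, summing over rounds,
\begin{align}\label{eq:betLog}
\sum\ell(y,p)\le\sum\ell(y,p'')+O(\log m).
\end{align}
For the others, we may assume that $\epsilon\ge1/m$, since otherwise \eqref{eq:allF} is trivial. Take $\lambda\in[\epsilon/16,\epsilon/8]$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we have $\sum\Delta_V\le\lambda\sum\Delta_V^2+O(\log m/\lambda)$. Also, $\Delta_V^2\le2(V(y,p)+V(y,p')+1/m)$. Rearranging gives
$$\sum V(y,p)\le(1+\epsilon)\sum V(y,p')+O(\log m/\epsilon).$$
By Lemma \ref{lem:phi}(2), it follows that
\begin{align}\label{eq:betPhi}
\sum\phi(y,p)\le(1+\epsilon)\sum\phi(y,p')+O(f(B)\log m/\epsilon).
\end{align}

We let $P$ be the forecasting rule of a uniformly random round. The sample in each round is independent of that round's rule, so the expected losses of $P$ are the expected averages of the losses above. Now \eqref{eq:betLog} and Theorem \ref{thm:log} give \eqref{eq:allLog}, as $\log m=O(d\log\frac md)$. Similarly, \eqref{eq:betPhi} and Lemma \ref{lem:tree} give \eqref{eq:allF}, after adjusting $\epsilon$ by a constant factor.
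\end{proof}

\subsection{Relative Error}

When $\mu_y(X)$ is bounded, our results give relative error, and can be compared with coreset bounds.

\begin{corollary}[Relative Error]\label{cor:rel}
Consider $X,y$ with $\mu_y(X)\le\mu$, and $\epsilon\in(0,1/2]$. In polynomial time we can compute a predictor whose expected loss on the full dataset is at most $(1+\epsilon)\inf_\beta L_f(\beta)$. This takes $O(\frac{d\mu}\epsilon\log\frac\mu\epsilon)$ uniform samples for the logistic loss, and $\tilde O(d\mu/\epsilon^2)$ for the hinge and squared hinge losses.
\end{corollary}
\begin{proof}
Fix $\beta$ and let $z$ be as in Definition \ref{def:mu}. Let $u_i=1$ if $z_i\ge0$ and $u_i=1/\mu$ otherwise. Let $c\ge0$ be a subgradient of $f$ at $0$. Since $f\ge0$,
$$L_f(\beta)\ge\sum_{i=1}^nu_i\big(f(0)+cz_i\big)\ge\frac{nf(0)}\mu+c\left(\norm{z^+}_1-\frac{\norm{z^-}_1}\mu\right)\ge\frac{nf(0)}\mu.$$
So $\opt_f\ge f(0)/\mu$. The corollary follows from Theorem \ref{thm:all}, using \eqref{eq:allLog} for the logistic loss, and \eqref{eq:allF} with $B=1$ and $\epsilon/2$ for the other two.
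\end{proof}

\appendix

\section{Lower Bound for the Logistic Loss}\label{sec:lower}

We show that Theorem \ref{thm:log} is tight, including its logarithmic factor. The hard instance is separable and has small integer entries.

\begin{theorem}[Logistic Loss -- Lower Bound]
Let $m\ge d\ge3$. For any algorithm that maps $m$ samples to a forecaster $P$, there is a distribution $\D$ with $b=O(\log m)$ and $\opt_{\log}=0$ such that
$$\E\,\ell(y,P(x))=\Omega\left(\frac dm\log\frac{2m}d\right).$$
\end{theorem}
\begin{proof}
Let $r=\lfloor d/3\rfloor$ and $k=\lceil8m/r\rceil$. Form $r$ blocks, each using its own three coordinates. Each block contains the $k$ points $(1,j,j^2)$ for $j\in[k]$. In each block, independently pick a uniformly random $j^*$, label that point $+1$, and label the others $-1$. Let $\D$ be uniform on the $rk$ points. The function $\frac12-(j-j^*)^2$ is linear in $(1,j,j^2)$ and separates the block, so $\opt_{\log}=0$.

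Fix the block of the test point. It contains at most $k/8$ training samples in expectation. So with probability at least $3/4$, the number $u$ of its unsampled points is at least $k/2$. The sampled positions are independent of $j^*$, so with conditional probability at least $1/2$, the positive point is unsampled.

Given these events and the training data, $j^*$ is uniform on the $u$ unsampled points. Each of them is positive with probability $1/u$, so any forecast for it has expected loss at least the entropy of its label, which is at least $\frac1u\ln u$. Averaging over the $k$ points of the block gives loss at least $\frac1k\ln u$. Overall, the expected loss is at least
$$\frac38\cdot\frac{\ln(k/2)}k=\Omega\left(\frac dm\log\frac{2m}d\right).$$
Some fixed choice of the positive points attains this bound, which proves the theorem.
\end{proof}

\end{document}
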